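\documentclass[a4paper,UKenglish]{lipics-v2021}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\game}{\mathcal G}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\VMin}{V_{\Min}}
\newcommand{\VMax}{V_{\Max}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Enp}{\mathrm{En}^+}
\newcommand{\Enm}{\mathrm{En}^-}
\newcommand{\ext}{\mathrm{ext}}

\title{The GKK Algorithm Attains its Bounds over Simple Mean-Payoff Games}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Graph algorithms analysis}
\keywords{Mean-payoff games, GKK algorithm, worst-case analysis, lower bounds}
\nolinenumbers

\begin{document}

\maketitle

\begin{abstract}
A mean-payoff game is simple if none of its simple cycles has weight zero.
Ohlmann showed that over such games, the algorithm of Gurvich, Karzanov and Khachiyan (GKK algorithm) performs at most $N+E^++E^-\leq nN$ potential reductions, and at most $O(2^{n/2})$.
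Here $n$ counts the vertices, $N$ is the largest absolute weight, and $E^+,E^-$ are the largest finite energy and dual-energy values, in absolute value.
We study how far these bounds can be improved.

Over simple games with $n$ vertices, we show that the worst-case number of reductions is $2^{\lfloor n/2\rfloor+1}+2^{\lceil n/2\rceil}$, up to an additive error of $4n$.
For every $N$, the bound $N+E^++E^-$ is met with equality by simple games with arbitrarily large energies.
In terms of $n$ and $N$, the worst case over simple games is $nN-\Theta(N\log N)$ when $n^3\leq N\leq 2^{n/2}$, and it is $\Theta(\min(nN,n^{\lfloor k/2\rfloor+2}))$ when one player owns at most a fixed number $k$ of vertices.
Finally, without simplicity the bound $N+E^++E^-$ fails, but we prove a bound of $(n-1)N$, which improves on Pisaruk's $O(n^2N)$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

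\paragraph*{Mean-payoff games and the GKK algorithm}

A mean-payoff game is played on a finite directed graph with integer weights, whose vertices are shared between two players, Min and Max.
The owner of the current vertex picks the next edge, and this goes on forever.
Min wants the long-run average of the weights to be small, and Max wants it to be large.
In the energy and dual-energy games on the same graph, they compete instead over the supremum and the infimum of the partial sums.
We write $n$ for the number of vertices, $m$ for the number of edges and $N$ for the largest absolute weight.

One of the oldest algorithms for these games is that of Gurvich, Karzanov and Khachiyan~\cite{GKK88}.
Its core, known as the GKK algorithm, applies potential reductions, each computed in time $O(m)$, until the winning regions can be read off the signs of the weights.
The work of Pisaruk~\cite{Pisaruk99} bounds the number of these iterations by $O(n^2N)$.

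Ohlmann~\cite{Ohlmann21} gave two better bounds for \emph{simple} games, in which no simple cycle has weight zero.
The first is $N+E^++E^-\leq nN$, where $E^+$ and $E^-$ are the largest absolute values of a finite energy and dual energy.\footnote{The bound in~\cite{Ohlmann21} has an additional $+1$, for the last round, which detects termination and changes nothing. We count only the rounds which perform a reduction.}
It puts the algorithm on a par with the $O(mnN)$ value iteration of Brim, Chaloupka, Doyen, Gentilini and Raskin~\cite{BCDGR11}.
The second is $O(2^{n/2})$, and adapts an analysis of Dorfman, Kaplan and Zwick~\cite{DKZ19} (see also Kozachinskiy~\cite{Kozachinskiy21}).
Whether the approach behind the first bound extends to games which are not simple is left open in~\cite{Ohlmann21}.

Strongly polynomial algorithms for mean-payoff games have since been announced; we refer to Comin~\cite{Comin26} for an account and for explicit bounds.
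The exponents obtained there exceed $58$, so the bound $O(mnN)$ remains much smaller for moderate weights.

As for lower bounds, instances due to Lebedev and Gurvich have long been known to require exponentially many iterations (see~\cite{BV01}), and Lebedev~\cite{Lebedev16} gave exponential examples for potential transformations over parity games.
Ladders in which each pair of vertices doubles the amount of work are also known for Lemke's algorithm~\cite{FJS10} and for one-clock priced timed games~\cite{FIS20}.
Our constructions build on this doubling idea, and we claim no novelty for the order of magnitude $2^{n/2}$ itself.

\paragraph*{Our contribution}

Our main result determines the worst case of the GKK algorithm over simple games with $n$ vertices.
Up to an additive error of $4n$, the largest number of iterations is
\[
3\cdot 2^{n/2}\ \text{ if $n$ is even,}\qquad\qquad 2\sqrt2\cdot 2^{n/2}\ \text{ if $n$ is odd.}
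\]
For comparison, the proof in~\cite{Ohlmann21} gives a constant of about $13.7$.
That proof cuts the run into phases and bounds each phase on its own.
To match our examples we have to show that a long phase constrains its neighbours.

We also show that the pseudopolynomial bound is attained.
For every $N$, there are simple games with arbitrarily large energies over which the algorithm performs exactly $N+E^++E^-$ iterations.
These games are almost as small as possible: with $n$ vertices, the construction gives at least $(n-2\log N-8)N$ iterations.
Hence even the constant in front of $nN$ is optimal when $N=2^{o(n)}$.
A loss of order $N\log N$ is unavoidable when $n^3\leq N\leq 2^{n/2}$, where we prove that the worst case over simple games is $nN-\Theta(N\log N)$.
We do not determine the constant in this second-order term.

There are nevertheless two directions in which the bounds of~\cite{Ohlmann21} can be improved substantially.
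First, the bound $nN$ does not require simplicity: every game is processed in at most $(n-1)N$ iterations.
This saves a factor $n$ over Pisaruk's bound.
In contrast, the bound $N+E^++E^-$ fails for games which are not simple.
Second, the combinatorial bound improves when one player owns few vertices.
Over simple games in which one player owns at most $k$ vertices, for fixed $k$, we prove that the worst case is $\Theta(\min(nN,n^{\lfloor k/2\rfloor+2}))$.

All our lower bounds for simple games rest on one observation.
When the algorithm is run in continuous time, its potential at time $t$ solves the optimality equations of the game truncated to $[0,t]$, and its iterations correspond to the breakpoints of this solution.
We can therefore design the solution directly, without simulating the algorithm.

Section~\ref{sec:preliminaries} fixes the notation, and Section~\ref{sec:gkk} describes the algorithm and its continuous-time version.
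The pseudopolynomial bounds are the subject of Section~\ref{sec:pseudo}, the main result is proved in Section~\ref{sec:combinatorial}, and Section~\ref{sec:unbalanced} deals with games in which one player owns few vertices.

\section{Preliminaries}\label{sec:preliminaries}

We mostly keep the terminology of~\cite{Ohlmann21}.
Logarithms are in base $2$.

\paragraph*{Mean-payoff and energy games}

A game $\game$ consists of a finite directed graph $(V,E)$ in which every vertex has an outgoing edge, weights $w:E\to\Z$, and a partition of $V$ into $\VMin$ and $\VMax$.
Loops are allowed.
An infinite path with weights $w_0w_1\dots$ is evaluated by
\[
\MP=\limsup_k\frac1k\sum_{i<k}w_i,\qquad \Enp=\sup_{k\geq0}\sum_{i<k}w_i,\qquad \Enm=\inf_{k\geq0}\sum_{i<k}w_i .
\]
For each of these three payoffs, which Min minimises and Max maximises, every vertex has a value~\cite{EM79,BFLMS08}.
They are called its mean-payoff, energy and dual-energy values.
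We let $E^+$ be the largest finite energy value and $E^-$ the largest absolute value of a finite dual-energy value, with the convention $\max\varnothing=0$.

\paragraph*{Potential reductions}

A potential is a vector $x\in\R^V$.
The game $\game_x$ is obtained from $\game$ by giving each edge $vv'$ the weight
\[
w_x(vv')=w(vv')+x_{v'}-x_v .
\]
This leaves the sums of cycles unchanged.
The extremal weight $\ext(v)$ of a vertex $v$ is the least weight of an outgoing edge if $v\in\VMin$, and the greatest one if $v\in\VMax$.
We call $v$ negative, zero or positive when $\ext(v)$ is so.
The extremal weight of $v$ in $\game_x$ is $F_v(x)-x_v$, where
\[
F_v(x)=\begin{cases}\min_{vv'\in E}\,(w(vv')+x_{v'})&\text{if }v\in\VMin,\\ \max_{vv'\in E}\,(w(vv')+x_{v'})&\text{if }v\in\VMax.\end{cases}
\]

\paragraph*{Simple games}

A game is simple if none of its simple cycles sums to zero.
We will only use the following consequence: whatever the potential $x$, no cycle of $\game_x$ consists entirely of edges of weight zero.

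\section{The GKK algorithm}\label{sec:gkk}

In this section, games are not assumed to be simple.

\paragraph*{One iteration}

Let $P^*$ be the set of vertices from which Max can force the play to reach a positive edge after using only zero edges, and let $N^*=V\setminus P^*$.
Equivalently, $P^*$ is the least set containing the positive vertices, the zero Max vertices with some zero edge to $P^*$, and the zero Min vertices all of whose zero edges lead to $P^*$.
We call $N^*$ and $P^*$ the two \emph{sides}.
Negative vertices lie in $N^*$, and each vertex of $P^*$ has a path of zero edges within $P^*$ to a positive vertex.

Let $\delta$ be the least of the following numbers, or $\infty$ if there are none:
\begin{enumerate}[(a)]
\item $-w(e)$, for each edge $e$ from $N^*\cap\VMax$ to $P^*$;
\item $-\ext(v)$, for each $v\in N^*\cap\VMin$ with no edge of weight $\leq0$ to $N^*$;
\item $w(e)$, for each edge $e$ from $P^*\cap\VMin$ to $N^*$;
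\item $\ext(v)$, for each $v\in P^*\cap\VMax$ with no edge of weight $\geq0$ to $P^*$.
\end{enumerate}
By definition of the sides, all these numbers are positive integers.
If $\delta=\infty$ the algorithm stops; mean-payoff values are then $\leq0$ over $N^*$ and $\geq0$ over $P^*$, strictly so in a simple game.
Otherwise it applies the potential equal to $\delta$ over $P^*$ and to $0$ over $N^*$, and starts again.
We call this reduction an \emph{iteration}.
In each of the four cases, the iteration brings to zero the weight of an edge joining the two sides.

Over simple games, this is the algorithm of~\cite{Ohlmann21}, and it is symmetric: exchanging the players and negating the weights exchanges the sides.
In other games there may be vertices from which neither player can force an edge of their own sign.
Following the convention of~\cite{GKK88}, as described in~\cite{Ohlmann21}, we have placed them in $N^*$.

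We let $T(n)$ be the largest number of iterations over simple games with $n$ vertices.
We write $T(n,N)$ when the weights are restricted to $[-N,N]$, and $T(n,N,k)$ when moreover one of the players owns at most $k$ vertices.
These quantities are non-decreasing in $n$, since adding an isolated vertex with a loop of weight $1$ does not affect the run.

\paragraph*{The trajectory}

We number the iterations from $0$, write $\delta_j$ for the value of $\delta$ in iteration $j$, and put $t_j=\delta_0+\dots+\delta_{j-1}$.
We think of iteration $j$ as taking place during the time interval $[t_j,t_{j+1}]$.
The \emph{trajectory} is the continuous map $x:[0,\infty)\to\R^V$ with $x(0)=0$ such that, during each iteration, $x_v$ has slope $1$ if $v\in P^*$ and slope $0$ if $v\in N^*$.
Once the algorithm has stopped, we continue forever with the final sides.
Both $x_v(t)$ and $t-x_v(t)$ are non-negative and non-decreasing.
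We write $\game_t$ for $\game_{x(t)}$, so that iteration $j$ is applied to $\game_{t_j}$.
A \emph{breakpoint} is a time $t>0$ at which some coordinate of $x$ changes slope.

The first item below goes back to~\cite{GKK88}.

\begin{lemma}\label{lem:trajectory}
The following holds in every game.
\begin{enumerate}[(i)]
\item A vertex which is zero in $\game_t$ remains zero at all later times.
A vertex $v$ which is negative (positive) in $\game_t$ is so at all times $s\leq t$, and satisfies $x_v(s)=0$ (respectively $x_v(s)=s$) at those times.
\item For all $v$ and $t$,
\begin{equation}\label{eq:truncated}
x_v(t)=\min\bigl(t,\ \max\bigl(0,\ F_v(x(t))\bigr)\bigr).
\end{equation}
\item The sides change after every iteration. Hence the number of iterations is the number of breakpoints.
\end{enumerate}
\end{lemma}

\begin{proof}
While $v$ is in $N^*$, the weights of its edges to $N^*$ are constant, and those of its edges to $P^*$ increase at rate $1$.
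Its extremal weight is therefore non-decreasing, and it stays $\leq0$ thanks to (a) and (b).
Likewise, while $v$ is in $P^*$ its extremal weight is non-increasing and stays $\geq0$.
So extremal weights move towards zero and never cross it.
In particular a vertex which is negative at time $t$ has been in $N^*$ from the start, and a positive one has been in $P^*$.
This proves (i).

For (ii), if $v$ is zero in $\game_t$ then $F_v(x(t))=x_v(t)\in[0,t]$.
If it is negative then $F_v(x(t))<x_v(t)=0$, and if it is positive then $F_v(x(t))>x_v(t)=t$.

For (iii), suppose that the sides are the same after an iteration.
Weights inside each side have not changed, so (a)--(d) range over the same edges and vertices as before.
The number which was equal to $\delta$ is now $0$, whereas all these numbers are positive.
\end{proof}

Fixed points of truncated optimality equations are a familiar tool; see for instance~\cite{LXF26} for discounted games.
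What matters here is that the GKK algorithm follows such a fixed point and has to stop at each of its breakpoints.

\paragraph*{Circuits}

A \emph{circuit} is a game whose only simple cycles are loops of weight $\pm1$, carried by vertices with no other outgoing edge.
Circuits are simple.
By~\eqref{eq:truncated}, a vertex with a loop of weight $-1$ has $x_v(t)=0$, and one with a loop of weight $1$ has $x_v(t)=t$.
The other coordinates are then obtained from~\eqref{eq:truncated} one after the other.

When describing a circuit, we write $v$ both for a vertex and for $x_v(t)$.
A line such as
\[
v\leftarrow\max(u+3,\ u'-1)
\]
introduces a Max vertex $v$ with an edge of weight $3$ to $u$ and an edge of weight $-1$ to $u'$, and similarly for Min.
The value of $v$ is that of the right-hand side, truncated to $[0,t]$.

\section{Pseudopolynomial bounds}\label{sec:pseudo}

We first extend the bound $nN$ to all games, and then show that little can be gained even for simple ones.

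\paragraph*{Games which are not simple}

The bound $N+E^++E^-$ cannot hold in general.
Take Max vertices $c_0,\dots,c_{n-1}$, where $c_0$ has a loop of weight $1$, and every other $c_i$ has a loop of weight $0$ and an edge of weight $-1$ to $c_{i-1}$.
All energy values are infinite and all dual-energy values are $0$, so $N+E^++E^-=1$.
However, iteration $j$ has $P^*=\{c_0,\dots,c_j\}$ and $\delta_j=1$, and there are $n-1$ iterations.

We therefore cannot measure progress against the energy values, as is done in~\cite{Ohlmann21}.
We use instead a compressed copy of the potential at which the algorithm arrives.

\begin{theorem}\label{thm:general}
Over any game, simple or not, the GKK algorithm performs at most $(n-1)N$ iterations.
\end{theorem}

\begin{proof}
Assume that iterations $0,\dots,\ell-1$ are performed, with $\ell\geq1$, and let $\tau=t_\ell$.
Sort the values taken by $x(\tau)$, shrink to $N$ every gap between consecutive values which exceeds $N$, and translate so that the least value is $0$.
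This gives an integer potential $y$, whose largest value $H$ is at most $(n-1)N$.

An edge $vv'$ of weight $\leq0$ in $\game_\tau$ also has weight $\leq0$ in $\game_y$.
Indeed, its weight can only increase if $v'$ is below $v$ and a gap between them was shrunk, in which case $y_{v'}-y_v\leq-N$.
Hence a vertex which is not positive in $\game_\tau$ is not positive in $\game_y$.

Consider the non-decreasing functions
\[
\mu_v(t)=t-x_v(t)+y_v\qquad\text{and}\qquad\mu(t)=\min_v\mu_v(t).
\]
We have $\mu(0)=0$, and we claim that $\mu(t_{\ell-1})<H$.
Iteration $\ell-1$ brings to zero an edge joining some $u\in N^*$ to some $u'\in P^*$, in one direction or the other.
Moreover $u'$ has a path of zero edges within $P^*$ to a vertex $p$ which is positive at time $t_{\ell-1}$, and thus satisfies $x_p(\tau)=\tau$.
All these edges have weight zero in $\game_\tau$, so $x(\tau)$ varies by at most $N$ along each of them.
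Therefore no gap was shrunk between $x_u(\tau)$ and the largest value $\tau$, which means that $\mu_u(\tau)=H$.
Since $u$ is in $N^*$ during iteration $\ell-1$, we get $\mu_u(t_{\ell-1})<H$, as claimed.

Now let $j\leq\ell-1$, and let $M$ be the set of vertices minimising $\mu_v(t_j)$.
A vertex $v$ which is positive in $\game_\tau$ has $\mu_v(t_j)=y_v=H$, so it is not in $M$.
Thus no vertex of $M$ is positive in $\game_y$.
For an edge $vv'$ with $v\in M$, we have
\[
w_{x(t_j)}(vv')=w_y(vv')+\mu_v(t_j)-\mu_{v'}(t_j)\leq w_y(vv'),
\]
with equality only if $v'\in M$.
So from $M$, Min can ensure in $\game_{t_j}$ that the next edge is either negative, or zero and leading to $M$.
It follows that $M\subseteq N^*$ in iteration $j$, and by integrality $\mu(t_{j+1})\geq\mu(t_j)+1$.
We conclude that $\ell-1\leq\mu(t_{\ell-1})\leq H-1$.
\end{proof}

\paragraph*{Attaining the bound}

For an integer $c\geq1$, let $\Lambda_c(y)\in[0,c]$ be the distance from $y$ to $2c\Z$.
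This is a triangular wave, with a breakpoint at each multiple of $c$.
For every integer $q\geq1$ we have $\Lambda_c\circ\Lambda_{qc}=\Lambda_c$, and for $y\in[0,qc]$,
\begin{equation}\label{eq:wave}
\min_{\substack{0\leq i\leq q\\ i\text{ even}}}|y-ic|=\Lambda_c(y),\qquad\qquad\min_{\substack{0\leq i\leq q\\ i\text{ odd}}}|y-ic|=c-\Lambda_c(y).
\end{equation}
We say that a pair $(u,v)$ of vertices of a circuit \emph{displays} a function $f\geq0$ over a time interval if, over this interval,
\[
u=\frac{t-f(t)}2\qquad\text{and}\qquad v=\frac{t+f(t)}2 .
\]
Our aim is to display $\Lambda_1$ for as long as possible, since this forces an iteration at each unit of time.

\begin{lemma}\label{lem:fold}
If $(u,v)$ displays a function $f$ with values in $[0,2c]$, then the vertices
\[
u'\leftarrow\max(u,\ v-c),\qquad v'\leftarrow\min(v,\ u+c)
\]
display $\Lambda_c\circ f$ over the same interval.
\end{lemma}

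\begin{proof}
The right-hand sides equal $(t-g)/2$ and $(t+g)/2$, where $g=\min(f,2c-f)=\Lambda_c\circ f$.
As $0\leq g\leq f$, they lie between $u$ and $v$, so they are not truncated.
\end{proof}

\begin{theorem}\label{thm:attained}
For all integers $N,J\geq1$, there is a simple game with $2J+2\lceil\log N\rceil+5$ vertices and largest absolute weight $N$ over which the GKK algorithm performs at least $2JN$ iterations.
If $J$ is even, this game has $E^+=(J-1)N$ and $E^-=JN$, and the number of iterations is exactly $N+E^++E^-$.
\end{theorem}

\begin{proof}
Let $a_0$ have a loop of weight $-1$, let $b_0$ have a loop of weight $1$, and put
\[
a_j\leftarrow\max(a_{j-1}+N)\quad(1\leq j<J),\qquad b_j\leftarrow\max(a_{j-1}+N,\ b_{j-1}-N)\quad(1\leq j\leq J).
\]
An induction on $j$, distinguishing $t\leq jN$ from $t\geq jN$, gives $a_j=\min(t,jN)$ and
\[
b_j=\min\bigl(t,\ \max(jN,\ t-jN)\bigr)=\min\Bigl(t,\ \frac{t+|t-2jN|}2\Bigr).
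\]
We add two Min vertices,
\[
u\leftarrow\min_{j\text{ odd}}\,(b_j-N),\qquad v\leftarrow\min_{j\text{ even}}\,b_j .
\]
Let $t\in[0,2JN]$.
By~\eqref{eq:wave} with $c=2N$, we have $v=(t+\Lambda_{2N}(t))/2$, while $u$ is the truncation of
\[
\min\Bigl(t-N,\ \frac{t-\Lambda_{2N}(t)}2\Bigr).
\]
If $t\leq2N$, the second term is $0$, and so is $u$.
If $t\geq2N$, the second term is at most $t/2\leq t-N$.
In both cases $u$ equals the second term, so $(u,v)$ displays $\Lambda_{2N}$ over $[0,2JN]$.

Let $r=\lceil\log N\rceil$.
We apply Lemma~\ref{lem:fold} once with $c=N$, and then $r$ more times with $c=2^{r-1},\dots,2,1$.
The circuit now has $2J+2r+5$ vertices, and its largest absolute weight is $N$.
Since $\Lambda_1\circ\Lambda_c=\Lambda_1$ for all $c$, the last pair displays $\Lambda_1$ over $[0,2JN]$.
Thus $1,\dots,2JN-1$ are breakpoints, and so is $2JN$ because of $b_J$.
This proves the first statement.

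Assume that $J$ is even.
For $t\geq2JN$ we have $a_j=jN$ and $b_j=t-jN$, and all other vertices equal $t-JN$.
As breakpoints are integers, there are exactly $2JN$ iterations.

It remains to compute $E^+$ and $E^-$.
The vertex $a_j$ has energy value $jN$ and dual-energy value $-\infty$.
From any other vertex, let Max play from $b_j$ to $b_{j-1}$, and take the edge of weight $0$ at his vertices created by Lemma~\ref{lem:fold}.
Every such play ends in the loop of $b_0$, and its negative weights add up to at least $-JN$; here we use that $u$ only has edges to vertices $b_j$ with $j\leq J-1$.
So these vertices have infinite energy values, and dual-energy values $\geq-JN$.
The value $-JN$ is attained at $b_J$, where this strategy is the only way to avoid the vertices $a_j$.
Hence $E^+=(J-1)N$ and $E^-=JN$, and $N+E^++E^-=2JN$.
\end{proof}

In these games, about $2\log N$ vertices serve to keep the steps short and do not contribute to the duration of the run.
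Some loss of this kind is necessary.

\begin{theorem}\label{thm:second_order}
For $n\geq2$ and $1\leq N\leq2^n$,
\[
(n-2\log N-8)\,N\ \leq\ T(n,N)\ \leq\ (n-\log N+2\log n+6)\,N .
\]
In particular $T(n,N)=nN-\Theta(N\log N)$ when $n^3\leq N\leq2^{n/2}$.
\end{theorem}

The lower bound is Theorem~\ref{thm:attained} with $J=\lfloor(n-2\lceil\log N\rceil-5)/2\rfloor$; it is negative when this number is less than $1$.
The upper bound relies on tools from the next section, and is proved in Appendix~\ref{app:second_order}.
We do not know the right coefficient of $N\log N$.

\section{Combinatorial bound}\label{sec:combinatorial}

This section is devoted to our main result.

\begin{theorem}\label{thm:main}
For all $n\geq2$, we have $\bigl|\,T(n)-\bigl(2^{\lfloor n/2\rfloor+1}+2^{\lceil n/2\rceil}\bigr)\bigr|\leq4n$.
\end{theorem}

We start with the lower bound, and then prove the upper bound in three steps.

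\paragraph*{The lower bound}

We use a ladder in which each level folds the signal of the previous one.
Two features account for the constant.
Each level produces one additional sweep of the signal while it is still truncated, and an edge inside the level turns each fold into three breakpoints.

Write $n=2k+2$ or $n=2k+3$, and let $h_j=3^{k+2-j}$.
Let $u_0$ have a loop of weight $-1$, let $v_0$ have a loop of weight $1$, and for $1\leq j\leq k$ put
\[
u_j\leftarrow\min(u_{j-1}+h_j,\ v_{j-1}-h_j),\qquad v_j\leftarrow\max(u_{j-1}+h_j,\ v_{j-1}-h_j,\ u_j+1).
\]
If $n$ is odd, we also add $u_{k+1}$, defined by the same formula.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $d_j=v_j-u_j$.
For $t\leq h_j$, truncation gives $u_j=0$ and $v_j=t$.
On the other hand, suppose that $d_{j-1}\geq h_j$.
Then $u_{j-1}+h_j$, $v_{j-1}-h_j$ and $u_j+1$ all lie between $u_{j-1}$ and $v_{j-1}$.
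So level $j$ is not truncated, and
\begin{equation}\label{eq:ladder}
d_j=\max\bigl(|d_{j-1}-2h_j|,\ 1\bigr).
\end{equation}

Call \emph{$j$-sweep} an open time interval over which $u_0,v_0,\dots,u_j,v_j$ are affine, and which $d_j$ maps onto $(h_{j+1},h_j)$.
Over a $(j-1)$-sweep, $d_{j-1}$ runs through $(h_j,3h_j)$, so~\eqref{eq:ladder} applies.
The pair $(u_j,v_j)$ has exactly three breakpoints there, when $d_{j-1}$ equals $2h_j-1$, $2h_j$ and $2h_j+1$; the middle one is a breakpoint of $u_j$.
Moreover, the two subintervals over which $|d_{j-1}-2h_j|>h_{j+1}$ are $j$-sweeps.

The time interval $(h_{j+1},h_j)$ is one more $j$-sweep.
It is disjoint from all $(j-1)$-sweeps, since over those $t\geq d_{j-1}>h_j$.
By induction, there are $2^{j+1}-1$ disjoint $j$-sweeps for $0\leq j\leq k$.

We have thus found $3(2^j-1)$ breakpoints of level $j$ which are not breakpoints of earlier levels.
For even $n$, the total is
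\[
\sum_{j=1}^k3(2^j-1)=6\cdot2^k-3k-6 .
\]
For odd $n$, the vertex $u_{k+1}$ adds one breakpoint in each $k$-sweep, for a total of $8\cdot2^k-3k-7$.
In both cases the leading term is $2^{\lfloor n/2\rfloor+1}+2^{\lceil n/2\rceil}$, and at most $4n$ is subtracted.
\end{proof}

\paragraph*{Step one: encoding iterations by words}

We now fix a simple game.
Signs of vertices in iteration $j$ refer to $\game_{t_j}$.
An edge is \emph{tight} in iteration $j$ if it has weight zero in $\game_{t_j}$, starts in a zero vertex, and has both endpoints on the same side.
It then has weight zero throughout $[t_j,t_{j+1}]$.

Every zero vertex has a tight outgoing edge, and by simplicity tight edges form no cycle.
Hence each vertex of $N^*$ has a tight path to a negative vertex, and each vertex of $P^*$ has a tight path to a positive one.
In particular, in every iteration there is a negative vertex and a positive vertex.

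\begin{lemma}\label{lem:persistence}
Let $i\leq j$, and let $vv'$ be an edge such that $v'\in N^*$ in iterations $i,\dots,j$.
Assume that one of the following holds:
\begin{itemize}
\item $v\in\VMax$, $v$ is not positive in iteration $i$, and $vv'$ is tight in iteration $j$;
\item $v\in\VMin$, and $vv'$ is tight in iteration $i$.
\end{itemize}
Then $vv'$ is tight in all of the iterations $i,\dots,j$.
\end{lemma}

\begin{proof}
Over $[t_i,t_{j+1}]$ the coordinate $x_{v'}$ is constant, so the weight of $vv'$ is non-increasing.
In the first case this weight starts $\leq0$ and ends at $0$.
In the second it starts at $0$ and ends $\geq0$, because $v$ remains a zero Min vertex.
Either way it is zero throughout.
Hence $x_v$ is constant, which means that $v$ stays in $N^*$, and $v$ is a zero vertex.
\end{proof}

For $0\leq z\leq n-2$, we call \emph{phase $z$} the set of iterations in which there are exactly $z$ zero vertices; it may be empty.
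By Lemma~\ref{lem:trajectory}, the phases follow each other in increasing order, and no vertex changes sign within a phase.

The next lemma is a form of the encoding of~\cite{DKZ19,Ohlmann21}.
Its proof avoids lexicographic orders, and it allows any set of vertices which stay on one side to be left out of the code.

\begin{lemma}\label{lem:words}
Let $I$ be a set of consecutive iterations within a phase.
Let $U$ be a set which contains the negative vertices and is contained in $N^*$ throughout $I$.
Then for each iteration of $I$ one can list the vertices of $N^*\setminus U$ in such a way that
\begin{itemize}
\item each listed vertex has a tight edge to $U$ or to a vertex listed before it, and
\item the words over $\{\Min,\Max\}$ spelled by the owners of the listed vertices are different for different iterations.
\end{itemize}
The symmetric statement holds for $P^*$.
\end{lemma}

\begin{proof}
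We use induction on $|V\setminus U|$.
Take the last iteration of $I$ in which some Max vertex $v\notin U$ has a tight edge to $U$, and let $I_{\Max}$ be the part of $I$ up to and including this iteration.
Take the first iteration of $I\setminus I_{\Max}$ in which some Min vertex $u\notin U$ has a tight edge to $U$, and let $I_{\Min}$ be the part of $I$ from this iteration on.
If one of these iterations does not exist, the corresponding part is empty.

By Lemma~\ref{lem:persistence}, the edge of $v$ is tight throughout $I_{\Max}$.
There we list $v$ first, and continue by induction with $U\cup\{v\}$.
Likewise, over $I_{\Min}$ we list $u$ first and continue with $U\cup\{u\}$.

In the remaining iterations no tight edge enters $U$ from outside, so $N^*=U$.
These iterations are consecutive, so by Lemma~\ref{lem:trajectory}(iii) there is at most one of them.
It receives the empty word.
\end{proof}

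\paragraph*{Step two: what a phase inherits}

Applying Lemma~\ref{lem:words} to each phase separately does not give the right constant.
We need to follow some information from one phase to the next.

Consider an iteration and a player $\pi\in\{\Min,\Max\}$.
We let $A^-_\pi$ be the set of vertices with a non-empty tight path to a negative vertex, on which all vertices but the last belong to $\pi$.
We define $A^+_\pi$ in the same way with positive vertices.
These sets consist of zero vertices of player $\pi$, and we have $A^-_\pi\subseteq N^*$ and $A^+_\pi\subseteq P^*$.

\begin{lemma}\label{lem:layers}
As long as the set of positive vertices does not change, $A^-_{\Max}$ can only shrink and $A^+_{\Max}$ can only grow.
As long as the set of negative vertices does not change, $A^+_{\Min}$ can only shrink and $A^-_{\Min}$ can only grow.
\end{lemma}

\begin{proof}
Let $i<j$ be iterations with the same positive vertices, and take a path witnessing that $v\in A^-_{\Max}$ in iteration $j$.
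Its last vertex is negative in iterations $i,\dots,j$, and none of its vertices is positive in iteration $i$.
Applying Lemma~\ref{lem:persistence} to its edges, from the last to the first, shows that it is tight in iteration $i$.

Now let $i<j$ have the same negative vertices, and take a path witnessing that $v\in A^-_{\Min}$ in iteration $i$.
Its last vertex is again negative in iterations $i,\dots,j$, and the same argument shows that it is tight in iteration $j$.
The other two statements are symmetric.
\end{proof}

We attach two numbers $\alpha_z,\beta_z$ to the \emph{transition} from phase $z-1$ to phase $z$, for $0\leq z\leq n-1$.
Phases $-1$ and $n-1$ are considered empty.

If both phases are non-empty, then exactly one vertex becomes zero in between.
If this vertex was negative, we speak of a Max transition and put $(X_z,Y_z)=(A^-_{\Max},A^+_{\Max})$.
If it was positive, we speak of a Min transition and put $(X_z,Y_z)=(A^+_{\Min},A^-_{\Min})$.
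These sets are taken in the first iteration of phase $z$.
By Lemma~\ref{lem:layers}, $X_z$ is a value of a set which shrinks over both phases, and $Y_z$ is a value of a set which grows over both.
We let
\[
\alpha_z=2^{-|X_z|}\qquad\text{and}\qquad\beta_z=2^{-|Y_z|}.
\]
The other transitions are called \emph{void}.
We put $(\alpha_z,\beta_z)=(1,0)$ if phase $z$ is empty, and $(\alpha_z,\beta_z)=(0,1)$ if only phase $z-1$ is.
In all cases, each of $\alpha_z$ and $\beta_z$ is either equal to $1$ or lies in $[0,1/2]$.

We say that a side has \emph{density} $\lambda$ in a phase if, for every integer $\theta\geq0$, at most $\lambda2^\theta+2$ iterations of the phase have fewer than $\theta$ zero vertices on that side.

\begin{lemma}\label{lem:densities}
Fix a phase $z$, and write $\alpha,\beta$ for $\alpha_z,\beta_z$ and $\alpha',\beta'$ for $\alpha_{z+1},\beta_{z+1}$.
One of the following holds.
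\begin{enumerate}[(1)]
\item One side has density $\alpha'\beta$, and the other has density $1-\alpha/2-\beta'/2$.
\item One side has density $\alpha'-\alpha/2$, the other has density $\beta-\beta'/2$, and $\beta\geq\beta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the phase is empty then (1) holds, since both numbers are non-negative.
Assume that it is not.
We will use that the number of words of length $<\theta$ with a given prefix of length $r$ lies between $2^{\theta-r}-1$ and $2^{\theta-r}$.

Suppose that the two transitions are of different kinds; by symmetry, the phase starts with a Min transition and ends with a Max transition.
Throughout the phase we then have
\[
Y_z\subseteq A^-_{\Min},\qquad X_{z+1}\subseteq A^-_{\Max},\qquad A^+_{\Min}\subseteq X_z,\qquad A^+_{\Max}\subseteq Y_{z+1}.
\]
For $N^*$, apply Lemma~\ref{lem:words} with $U$ made of the negative vertices and the disjoint sets $Y_z$ and $X_{z+1}$.
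An iteration with fewer than $\theta$ zero vertices in $N^*$ gets a word of length $<\theta-|Y_z|-|X_{z+1}|$, which gives density $\alpha'\beta$.
For $P^*$, let $U$ be the set of positive vertices.
An initial run of Min letters lists vertices of $A^+_{\Min}$, and an initial run of Max letters lists vertices of $A^+_{\Max}$.
So no word starts with $|X_z|+1$ letters Min, or with $|Y_{z+1}|+1$ letters Max.
This gives density $1-\alpha/2-\beta'/2$, and (1) holds.

The same argument applies if one or both transitions are void.
We assign them kinds so that the two kinds differ, and drop the inclusions that they would provide.
A void first transition then adds nothing to $U$ and forbids no prefix, in agreement with $(\alpha,\beta)=(0,1)$.
The same is true of a void second transition, in agreement with $(\alpha',\beta')=(1,0)$.

Suppose finally that the two transitions are of the same kind, say Max.
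Throughout the phase we have
\[
X_{z+1}\subseteq A^-_{\Max}\subseteq X_z\qquad\text{and}\qquad Y_z\subseteq A^+_{\Max}\subseteq Y_{z+1},
\]
and in particular $\beta\geq\beta'$.
For $N^*$, apply Lemma~\ref{lem:words} with $U$ made of the negative vertices and $X_{z+1}$, and put $|X_{z+1}|$ letters Max in front of each word, one for each vertex of $X_{z+1}$.
The length of a word is now the number of zero vertices in $N^*$, and its initial run of Max letters lists vertices of $A^-_{\Max}$.
So each word starts with at least $|X_{z+1}|$ and at most $|X_z|$ letters Max, which gives density $\alpha'-\alpha/2$.
For $P^*$, the same argument with $Y_z$ and $Y_{z+1}$ gives density $\beta-\beta'/2$, and (2) holds.
\end{proof}

\paragraph*{Step three: summing over the phases}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\ell_z$ be the number of iterations in phase $z$, and let $\lambda,\rho$ be the two densities given by Lemma~\ref{lem:densities}, whose notation we keep.
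For $0\leq\theta\leq z+1$, each iteration has fewer than $\theta$ zero vertices on the first side or fewer than $z+1-\theta$ on the second.
Hence $\ell_z-4\leq\lambda2^\theta+\rho2^{z+1-\theta}$, and in particular
\[
\ell_z-4\leq\begin{cases}2^h g,\ \text{ where } g=\min(2\lambda+\rho,\ \lambda+2\rho),&\text{if }z=2h,\\ 2^{h+1}(\lambda+\rho)&\text{if }z=2h+1.\end{cases}
\]
Since $\alpha'+\beta\leq1+\alpha'\beta$, both cases of the lemma yield
\begin{equation}\label{eq:sum}
\lambda+\rho\leq1+\alpha'\beta-\frac\alpha2-\frac{\beta'}2 .
\end{equation}

Let $L_z=\sum_{i=0}^z(\ell_i-4)$, and let $[\beta=1]$ stand for $1$ if $\beta=1$ and for $0$ otherwise.
We prove by induction on $z$, from $-1$ to $n-2$, that
\begin{equation}\label{eq:invariant}
L_z\leq\begin{cases}2^h\,\bigl(5+\alpha_{z+1}-[\beta_{z+1}=1]\bigr)&\text{if }z=2h,\\ 2^h\,\bigl(7+\alpha_{z+1}-\beta_{z+1}\bigr)&\text{if }z=2h+1.\end{cases}
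\end{equation}
This is clear for $L_{-1}=0$.

Let $z=2h+1\geq1$.
By the induction hypothesis and~\eqref{eq:sum},
\[
2^{-h}L_z\leq5+\alpha-[\beta=1]+2(\lambda+\rho)\leq7-\beta'+2\alpha'\beta-[\beta=1].
\]
Whether $\beta=1$ or $\beta\leq1/2$, we have $2\alpha'\beta-[\beta=1]\leq\alpha'$, as required.

Let $z=2h$.
The induction hypothesis gives $2^{-h}L_z\leq(7+\alpha-\beta)/2+g$, so it suffices to show that
\begin{equation}\label{eq:goal}
g\leq\frac32+\alpha'+\frac\beta2-\frac\alpha2-[\beta'=1].
\end{equation}
There are three cases.
\begin{itemize}
\item If $\beta'\neq1$, then~\eqref{eq:sum} gives $g\leq\frac32(\lambda+\rho)\leq\frac32+\frac32\alpha'\beta-\frac34\alpha$.
This implies~\eqref{eq:goal}, since $\frac32\alpha'\beta\leq\alpha'+\beta/2$.
\item If $\beta'=1$ and (2) holds, then $\beta=1$ and the densities are $\alpha'-\alpha/2$ and $1/2$.
Thus $g\leq1+\alpha'-\alpha/2$, which is~\eqref{eq:goal}.
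\item If $\beta'=1$ and (1) holds, the densities are $\lambda=\alpha'\beta$ and $\rho=(1-\alpha)/2$, and~\eqref{eq:goal} reads $g\leq\rho+\alpha'+\beta/2$.
If $\alpha'=\beta=1$, we have $g\leq1+2\rho\leq\rho+3/2$.
Otherwise one of $\alpha',\beta$ is at most $1/2$, so $2\alpha'\beta\leq\alpha'+\beta/2$, and we use $g\leq\rho+2\alpha'\beta$.
\end{itemize}

This proves~\eqref{eq:invariant}.
We apply it to $z=n-2$, for which $(\alpha_{z+1},\beta_{z+1})=(1,0)$.
It gives $L_{n-2}\leq6\cdot2^h$ if $n=2h+2$, and $L_{n-2}\leq8\cdot2^h$ if $n=2h+3$.
In both cases this bound is $2^{\lfloor n/2\rfloor+1}+2^{\lceil n/2\rceil}$, and the number of iterations is $L_{n-2}+4(n-1)$.
\end{proof}

\section{Unbalanced games}\label{sec:unbalanced}

The ladder of Section~\ref{sec:combinatorial} gives half of the vertices to each player.
When one player owns only $k$ vertices, the exponent of $n$ grows by one for every two of them.

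\begin{theorem}\label{thm:unbalanced}
Let $n\geq2$, $N\geq1$ and $0\leq k\leq n/2$, and put $d=\lfloor k/2\rfloor+2$.
Then
\[
\min\Bigl(\frac{nN}{16},\ \Bigl(\frac n{16d}\Bigr)^d\Bigr)\ \leq\ T(n,N,k)\ \leq\ \min\Bigl(nN,\ 2\Bigl(\frac{en}d\Bigr)^d\Bigr).
\]
In particular $T(n,N,k)=\Theta(\min(nN,n^{\lfloor k/2\rfloor+2}))$ for fixed $k$.
\end{theorem}

By symmetry we may assume that the player with at most $k$ vertices is Min.

\begin{proof}[Proof of the upper bound]
The bound $nN$ follows from Theorem~\ref{thm:general}.
In each phase, apply Lemma~\ref{lem:words} to both sides, with $U$ the set of negative, respectively positive, vertices.
The two words of an iteration contain at most $k$ letters Min together, so one of them contains at most $d-2$.
There are $\binom{z+1}{i+1}$ words of length $\leq z$ with exactly $i$ letters Min.
The number of iterations is therefore at most
\[
2\sum_{z=0}^{n-2}\sum_{i=0}^{d-2}\binom{z+1}{i+1}=2\sum_{i=2}^d\binom ni\leq2\Bigl(\frac{en}d\Bigr)^d,
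\]
where we used $d\leq n$.
\end{proof}

For the lower bound, we first produce a wave without any Min vertex, and then fold it many times with each pair of Min vertices.

\begin{lemma}\label{lem:source}
For integers $J,h\geq1$, there is a circuit with $2J+2$ vertices, all of them Max, and weights in $[-h,h]$, in which some pair displays $\Lambda_h$ over $[0,Jh]$ and $Jh$ is a breakpoint.
\end{lemma}

\begin{proof}
Let $a_0$ have a loop of weight $-1$, and put
\[
a_j\leftarrow\max(a_{j-1}+h)\quad(1\leq j\leq J),\qquad g_j\leftarrow\max(a_j,\ g_{j+2}-h)\quad(0\leq j\leq J),
\]
where the second edge of $g_j$ is omitted if $j+2>J$.
Then $a_j=\min(t,jh)=(t+jh-|t-jh|)/2$, so $Jh$ is a breakpoint.
The vertices $g_j$ are not truncated, hence
\[
g_0=\max_{j\text{ even}}\frac{t-|t-jh|}2\qquad\text{and}\qquad g_1=\max_{j\text{ odd}}\frac{t+h-|t-jh|}2 .
\]
By~\eqref{eq:wave}, the pair $(g_0,g_1)$ displays $\Lambda_h$ over $[0,Jh]$.
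\end{proof}

\begin{lemma}\label{lem:multifold}
Let $q,c\geq1$ be integers, and assume that $(u,v)$ displays $\Lambda_{qc}$.
By adding $q+1$ Max vertices and two Min vertices, with weights in $[-qc,qc]$, one can display $\Lambda_c$ over the same interval.
If $c=1$, the new Max vertices alone suffice to make every integer in the interior of this interval a breakpoint.
\end{lemma}

\begin{proof}
For $0\leq i\leq q$, put $s_i\leftarrow\max(u,\ v-ic)$.
Writing $f=\Lambda_{qc}(t)$, we have $s_i=(t-ic+|f-ic|)/2$.
Now put
\[
u'\leftarrow\min_{i\text{ odd}}\,\bigl(s_i+\lfloor i/2\rfloor c\bigr),\qquad v'\leftarrow\min_{i\text{ even}}\,\bigl(s_i+\lfloor i/2\rfloor c\bigr).
\]
By~\eqref{eq:wave}, these equal $(t-\Lambda_c(f))/2$ and $(t+\Lambda_c(f))/2$, and $\Lambda_c(f)=\Lambda_c(t)$.
The values of all new vertices lie between $u$ and $v$, so there is no truncation.

Let $c=1$, and let $t$ be an integer in the interior of the interval.
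If $f\in\{0,q\}$ then $u$ changes slope at time $t$.
Otherwise $s_f$ does.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:unbalanced}]
If $n<16d$, the bound is less than $1$, and the vertices $a_0,a_1$ of Lemma~\ref{lem:source} with $h=1$ already give one iteration.

Assume that $n\geq16d$.
Let $J=\lfloor n/4\rfloor-1$, and let $q$ be the largest power of two such that $d(q+3)\leq n/2$.
Then $J\geq n/8$ and $q\geq n/(8d)$.
Let $h$ be the largest power of two which is at most $\min(N,q^{d-1})$, and write it as a product of $d-1$ integers between $1$ and $q$.

We start from Lemma~\ref{lem:source} and apply Lemma~\ref{lem:multifold} once for each factor, omitting the two Min vertices the last time.
The resulting circuit has at most $2J+2+(d-1)(q+3)\leq n$ vertices, of which $2(d-2)\leq k$ belong to Min, and its weights lie in $[-N,N]$.
All of $1,\dots,Jh$ are breakpoints, and
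\[
Jh\ \geq\ \frac n8\min\Bigl(\frac N2,\ q^{d-1}\Bigr)\ \geq\ \min\Bigl(\frac{nN}{16},\ \Bigl(\frac n{8d}\Bigr)^d\Bigr).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BV01}
E.~Beffara and S.~Vorobyov.
Is randomized Gurvich--Karzanov--Khachiyan's algorithm for parity games polynomial?
Technical report, Uppsala University, 2001. Short presentation at LICS 2002.

\bibitem{BFLMS08}
P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey and J.~Srba.
Infinite runs in weighted timed automata with energy constraints.
In \emph{FORMATS}, LNCS 5215, pages 33--47, 2008.

\bibitem{BCDGR11}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini and J.-F. Raskin.
Faster algorithms for mean-payoff games.
\emph{Formal Methods in System Design}, 38(2):97--118, 2011.

\bibitem{Comin26}
C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{DKZ19}
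D.~Dorfman, H.~Kaplan and U.~Zwick.
A faster deterministic exponential time algorithm for energy games and mean payoff games.
In \emph{ICALP}, pages 114:1--114:14, 2019.

\bibitem{EM79}
A.~Ehrenfeucht and J.~Mycielski.
Positional strategies for mean payoff games.
\emph{International Journal of Game Theory}, 8(2):109--113, 1979.

\bibitem{FIS20}
J.~Fearnley, R.~Ibsen-Jensen and R.~Savani.
One-clock priced timed games are PSPACE-hard.
In \emph{LICS}, 2020.

\bibitem{FJS10}
J.~Fearnley, M.~Jurdzi\'nski and R.~Savani.
Linear complementarity algorithms for infinite games.
In \emph{SOFSEM}, 2010. arXiv:0909.5653.

\bibitem{GKK88}
V.~A. Gurvich, A.~V. Karzanov and L.~G. Khachiyan.
Cyclic games and an algorithm to find minimax cycle means in directed graphs.
\emph{USSR Computational Mathematics and Mathematical Physics}, 28(5):85--91, 1988.

\bibitem{Kozachinskiy21}
A.~Kozachinskiy.
Polyhedral value iteration for discounted games and energy games.
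In \emph{SODA}, 2021. arXiv:2007.08575.

\bibitem{Lebedev16}
V.~N. Lebedev.
Exponential examples of solving parity games.
\emph{Computational Mathematics and Mathematical Physics}, 56(4):688--697, 2016.

\bibitem{LXF26}
T.~Lu, H.~Xiao and Q.~Fang.
A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions.
arXiv:2611.35463, 2026.

\bibitem{Ohlmann21}
P.~Ohlmann.
The GKK algorithm is the fastest over simple mean-payoff games.
arXiv:2110.04533, 2021.

\bibitem{Pisaruk99}
N.~N. Pisaruk.
Mean cost cyclical games.
\emph{Mathematics of Operations Research}, 24(4):817--828, 1999.

\end{thebibliography}

\appendix

\section{Proof of the upper bound in Theorem~\ref{thm:second_order}}\label{app:second_order}

We fix a simple game with $n$ vertices and weights in $[-N,N]$.
When the time is close to $nN$, most vertices are needed just to span the interval from $0$ to $t$ by steps of length at most $N$.
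Few are then left to produce breakpoints.

\begin{lemma}\label{lem:window}
Let $s\in[0,n]$ be an integer and let $\tau\geq(n-s)N$.
At most $n2^{s+3}$ iterations start in the time interval $[\tau,\tau+N/n]$.
\end{lemma}

\begin{proof}
Let $I$ be the set of these iterations, and put $N'=N+N/n$.
Define the \emph{level} of a vertex $v$ as $\lfloor x_v(\tau)/N'\rfloor$.
Levels range from $0$ to $D=\lfloor\tau/N'\rfloor$.
Since $D+1>(n-s)\frac n{n+1}>n-s-1$, there are at least $n-s$ levels.

In every iteration of $I$, negative vertices have level $0$ and positive vertices have level $D$, by Lemma~\ref{lem:trajectory}(i).
If $vv'$ is tight in iteration $j\in I$, then $|x_v(t_j)-x_{v'}(t_j)|\leq N$, and therefore $|x_v(\tau)-x_{v'}(\tau)|\leq N'$.
So a tight path cannot skip a level.

If some level is empty, then throughout $I$ the vertices below it are in $N^*$ and those above it are in $P^*$.
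In this case $|I|\leq1$ by Lemma~\ref{lem:trajectory}(iii).
We now assume that no level is empty, and call a vertex \emph{solitary} if it is the only one of its level.
A level with $p\geq2$ vertices satisfies $p\leq2(p-1)$, so at most $2(n-D-1)\leq2s$ vertices are not solitary.

We claim that a solitary vertex $v$ changes side at most once during $I$.
If its level is $0$ or $D$, it is the only negative or the only positive vertex throughout $I$, and never changes side.
Otherwise it is a zero vertex, and by symmetry we may assume that it belongs to Max.
Suppose that $v$ is in $P^*$ in iteration $j$ and in $N^*$ in iteration $j+1$, both in $I$.
In iteration $j+1$ it has a tight path to level $0$.
This path does not return to $v$, so its first edge $vv'$ leads to a lower level.
During iteration $j$ the weight of $vv'$ is non-increasing, starts $\leq0$ and ends at $0$.
Hence $vv'$ is tight in iteration $j$, with $v'\in P^*$.
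But then $v'$ has a tight path to level $D$ in iteration $j$.
This path goes through $v$ and closes a cycle of tight edges, which is impossible.
So $v$ can only move from $N^*$ to $P^*$, and the claim follows.

We can thus cut $I$ into at most $2n$ intervals, within each of which the phase and the sides of the solitary vertices are fixed.
In each interval, apply Lemma~\ref{lem:words} to both sides, including in $U$ the solitary vertices of that side.
The two words of an iteration have total length at most $2s$, so one of them has length at most $s$.
Each interval therefore contains at most $2\cdot2^{s+1}$ iterations.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:second_order}]
Each iteration ends by time $(n-1)N$.
Indeed, if it ends at time $t$, it brings to zero an edge joining the two sides.
Together with tight paths from its endpoints, this edge forms an undirected simple path of zero edges in $\game_t$, from a vertex with $x_v(t)=0$ to a vertex with $x_v(t)=t$.

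Let $s\in[0,n]$ be an integer.
At most $(n-s)N$ iterations start before time $(n-s)N$.
For $1\leq i\leq s$, Lemma~\ref{lem:window} shows that at most $n^22^{i+3}$ iterations start in $[(n-i)N,(n-i+1)N]$.
Summing up,
\[
T(n,N)\leq(n-s)N+16n^22^s .
\]
Take $s=\lfloor\log N-2\log n-4\rfloor$, which is at most $n$.
If $s\geq0$, we obtain
\[
T(n,N)\leq(n-s+1)N\leq(n-\log N+2\log n+6)N .
\]
If $s<0$, the announced bound exceeds $nN$ and follows from Theorem~\ref{thm:general}.

Finally, let $n^3\leq N\leq2^{n/2}$.
The bound just proved and Theorem~\ref{thm:general} give $nN-T(n,N)\geq N\max(1,\frac13\log N-6)$, while the lower bound gives $nN-T(n,N)\leq N(2\log N+8)$.
Hence $T(n,N)=nN-\Theta(N\log N)$ in this range.
\end{proof}

\end{document}
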